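\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\Zobs}{Z^{\mathrm{obs}}}
\newcommand{\Yobs}{Y^{\mathrm{obs}}}
\newcommand{\Tobs}{T^{\mathrm{obs}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pval}{\mathrm{pval}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf Exact conditional randomization tests of causal effects with nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis about one causal effect is not sharp when other effects are unknown. We show that conditioning mechanisms can remove such nuisance parameters exactly, once focal units are replaced by focal subspaces. For any known design and any nuisance effects that enter linearly, we construct a test whose null p-value is uniform in finite samples, with no assumption on baseline outcomes and no search over the parameters. If the regressors obey a law of large numbers, its limiting power under a Gaussian working model equals that of the best test that knows the parameters. We also prove two converse results. In additive models that are rational in their parameters, any effect that an exactly sized test can detect can be detected by conditioning. With $p$ generic effect modifiers and $N$ units, no conditional randomization test has more Gaussian power than a $t$-test with $\lfloor N/(p+1)\rfloor$ degrees of freedom.
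\end{abstract}

\section{Introduction}

The randomization test of \citet{fisher} needs a hypothesis that specifies every causal effect in the experiment. Questions about interference seldom do so. A test for spillovers has to allow for a direct effect, and a test for second-order spillovers has to allow for both. The same difficulty arises without interference, for instance in asking whether an effect of unknown size is constant.

Two finite-sample remedies are in common use. The first maximizes the p-value over a confidence region for the nuisance parameters \citep{bergerboos,nolen,ding}. It is conservative, and it requires optimizing a discontinuous function. The second conditions on focal units whose outcomes the nuisance effects do not change \citep{aronow,athey,bft,puelz}. It discards the other units, and for the hypothesis of a constant effect it leaves nothing to test.

In this paper we develop a third remedy. We start from the observation that the validity theorem of \citet{bft} requires only the \emph{test statistic} to be imputable. No individual outcome has to be. A linear combination of outcomes can be imputable when none of its terms is, and a suitable conditioning mechanism can make all but a small fraction of the dimensions of the outcome vector imputable.

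We use this observation to answer three questions. First, which effects can be detected by a test whose size is exactly $\alpha$ throughout the null? For additive models that are rational in their parameters, Theorem~\ref{th:converse} gives a necessary and sufficient condition, and shows that conditioning succeeds whenever any exact test does. Second, what does exactness cost? For linear nuisance effects we give a procedure that is exact under every known design. Theorem~\ref{th:power} shows that, under a law of large numbers for the regressors, it attains the Gaussian power envelope of tests that know the nuisance parameters. Theorem~\ref{th:rank} gives a similar result for unknown monotone transformations. Third, how many parameters can conditioning remove? For generic effect modifiers with comparable leverages in a balanced Bernoulli experiment, Theorem~\ref{th:limit} shows that the envelope is attainable if and only if their number is $o(N)$.

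Projecting out several copies of the nuisance regressors is an idea from regression with exchangeable errors \citep{lei,guan,pouliot,wen}. Here the baseline outcomes are arbitrary and only the assignment is random. Section~\ref{sec:compare} sets out what we borrow.

\section{General Results for Exact Testing}

\subsection{Conditional randomization tests}

There are $N$ units, and the assignment $\Zobs$ is drawn from a known design $\pr(z)$ with finite support $\Zset$. Let $Y(z)\in\R^N$ be the potential outcomes under $z$, and let $\Yobs=Y(\Zobs)$. A test is a measurable function $\phi(z,u)\in[0,1]$, the probability of rejecting when $\Zobs=z$ and $\Yobs=u$. Fix $\alpha\in(0,1)$. The test is \emph{valid} if $\sum_z\pr(z)\phi\{z,Y(z)\}\le\alpha$ for all potential outcomes in the null, and \emph{exact} if equality always holds. We write $\|\cdot\|$ for Euclidean and operator norms, $\Phi$ for the standard normal distribution function, and $c_\alpha=\Phi^{-1}(1-\alpha)$.

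Following \citet{bft}, a conditioning mechanism draws an event $\C$ from a distribution $m(\C\mid\Zobs)$, without using outcomes. Let $\Zset_\C$ be the support of $\pr(z\mid\C)$. A statistic is imputable if, under the null,
\begin{equation}\label{eq:imputable}
T\{z'\mid Y(z'),\C\}=T\{z'\mid Y(z),\C\}\qquad(z,z'\in\Zset_\C).
\end{equation}
Let $\Tobs=T(\Zobs\mid\Yobs,\C)$, and let $U$ be an independent uniform variable on $[0,1]$. The conditional randomization test rejects when
\begin{equation}\label{eq:pval}
\pval=\pr\{T(Z\mid\Yobs,\C)>\Tobs\}+U\,\pr\{T(Z\mid\Yobs,\C)=\Tobs\}
\end{equation}
is at most $\alpha$, where the probabilities are over $Z\sim\pr(\cdot\mid\C)$. By \eqref{eq:imputable}, this p-value is uniform given $\C$ under the null, so the test is exact. Replacing $U$ by $1$ leaves it valid.

\subsection{From focal units to focal subspaces}

Let $L$ be a linear space of maps $\mu:\Zset\to\R^N$, the nuisance effects, and consider
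\begin{equation}\label{eq:HL}
H_L:\quad Y(z)=y+\mu(z)\ \text{ for all }z,\qquad\text{for some }y\in\R^N,\ \mu\in L.
\end{equation}
The baseline $y$ is unrestricted. Define
\[
V_{zz'}=\{\mu(z)-\mu(z'):\mu\in L\},\qquad V_\C=\sum_{z,z'\in\Zset_\C}V_{zz'}.
\]
We call the orthogonal complement $V_\C^\perp$ the \emph{focal subspace}.

\begin{proposition}\label{prop:focal}
A statistic is imputable under $H_L$ if and only if, for every $\C$ and $z\in\Zset_\C$, $T(z\mid u,\C)$ depends on $u$ only through its projection on $V_\C^\perp$.
\end{proposition}

\begin{example}
Let $h_i(z)$ be an exposure mapping. The contrast hypothesis of \citet{bft} between exposures $a$ and $b$ is $H_L$, where $L$ consists of the maps with $\mu_i(z)=0$ whenever $h_i(z)\in\{a,b\}$. The focal subspace is then spanned by coordinate vectors, so it amounts to a set of focal units.
\end{example}

\begin{example}\label{ex:constant}
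For binary treatments, the hypothesis of a constant effect has $\mu(z)=\theta z$ with $\theta$ unknown. No unit whose treatment varies over $\Zset_\C$ has an imputable outcome. Nevertheless, the focal subspace has dimension at least $N-|\Zset_\C|+1$.
\end{example}

\subsection{Effects that exact tests can detect}

We now ask whether some other method could give an informative exact test when conditioning does not. We allow nonlinear parameters:
\begin{equation}\label{eq:rational}
H_0:\quad Y(z)=y+\mu_\theta(z)\ \text{ for all }z,\qquad\text{for some }y\in\R^N,\ \theta\in\Theta.
\end{equation}
Here $\Theta\subseteq\R^p$ is open, and each coordinate of $\mu_\theta(z)$ is a rational function of $\theta$ with no poles in $\Theta$. After subtracting a known effect from the outcomes, we may assume that $\mu_{\theta_0}=0$ for some $\theta_0\in\Theta$. Define $V_{zz'}$ from $L=\spn\{\mu_\theta:\theta\in\Theta\}$. Every hypothesis \eqref{eq:HL} has this form.

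\begin{theorem}\label{th:converse}
Let $H_0$ be as in \eqref{eq:rational}, let $\nu:\Zset\to\R^N$, and consider the alternatives $Y(z)=y+\nu(z)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some exact test has rejection probability different from $\alpha$ on a set of baselines $y$ of positive Lebesgue measure.
\item[(b)] There are $z,z'\in\Zset$ with $\nu(z)-\nu(z')\notin V_{zz'}$.
\item[(c)] Some conditional randomization test has rejection probability greater than $\alpha$ on a nonempty open set of baselines.
\end{enumerate}
\end{theorem}

Thus conditioning mechanisms, which \citet{bft} showed to be sufficient for exact testing, detect every effect in these models that an exact test can detect. In particular, an exact test of a nonlinear model cannot distinguish that model from its linear span.

\begin{example}
Suppose the null states that each outcome is linear in the number of treated neighbors, with a unit-specific slope. Then $V_{zz'}$ contains every vector supported on the units whose number of treated neighbors differs between $z$ and $z'$. Condition (b) fails for every alternative in which each outcome is a function of that number. No exact test detects such nonlinearity, whatever the design.
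\end{example}

\begin{example}\label{ex:peer}
Consider the linear-in-means model \citep{manski} on a known network matrix $A$,
\[
Y(z)=\rho AY(z)+\tau z+\gamma Az+\varepsilon,\qquad |\rho|\,\|A\|<1,
\]
with $\varepsilon$ fixed and arbitrary. The hypothesis $\gamma=0$ has the form \eqref{eq:rational} with $\mu_{\tau,\rho}(z)=\tau(I-\rho A)^{-1}z$. Differentiating at $\rho=0$ shows that $L$ contains $z\mapsto A^kz$ for every $k$. Hence it contains the effects $(I-\rho A)^{-1}(\tau I+\gamma A)z$ of all alternatives. So no exact test detects the contextual effect $\gamma$ when $\tau$ and the endogenous effect $\rho$ are unknown. We will see that exact inference on $\rho$, with $\tau$ and $\gamma$ unknown, is possible.
\end{example}

\section{Exact Tests for General Designs}

\subsection{A mechanism that removes nuisance parameters}

Consider the model
\begin{equation}\label{eq:model}
Y(z)=y+\beta w(z)+D(z)\theta,
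\end{equation}
where $w(z)\in\R^N$ and $D(z)\in\R^{N\times p}$ are known, and $y$, $\beta$ and $\theta$ are not. The regressors may be arbitrary functions of the assignment, such as exposure indicators or their interactions with covariates. We test $H_0:\beta=0$.

Centering $w$ and $D$ under the design only changes $y$. Orthonormalizing them, starting with the columns of $D$ and dropping redundant ones, only reparametrizes $\theta$ and rescales $\beta$. So, provided $\beta$ is identified, we may assume that $G(z)=[w(z),D(z)]$ satisfies
\begin{equation}\label{eq:normal}
E\{G(Z)\}=0,\qquad E\{G(Z)^\top G(Z)\}=I_{p+1}.
\end{equation}

\begin{proposition}\label{prop:procedure}
Fix $M\ge2$ and any statistic $T(z,r)$, and consider the following procedure:
\begin{enumerate}
\item set $Z_1=\Zobs$, and draw $Z_2,\dots,Z_M$ independently from the design;
\item regress $\Yobs$ on all the columns of $D(Z_1),\dots,D(Z_M)$, and let $R$ be the residual;
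\item compute $T_j=T(Z_j,R)$ and $\pval=M^{-1}[\#\{j:T_j>T_1\}+U\,\#\{j:T_j=T_1\}]$.
\end{enumerate}
If $\beta=0$, then $\pval$ is uniform on $[0,1]$ for every design, every $y$ and every $\theta$.
\end{proposition}

The conditioning event is the multiset $\{Z_1,\dots,Z_M\}$. As in the two-stage test of \citet{bft}, the mechanism cancels the design probabilities: given $\C$, the observed assignment is equally likely to be any of the $M$ entries. Fixed covariates can be added to the regression in step 2. The procedure can also follow a selection of focal units, by drawing from the conditional design and using only the focal rows.

For $T(z,r)=\ip{w(z)}{r}$, we test $\beta=\beta_0$ by replacing $\Yobs$ with $\Yobs-\beta_0w(\Zobs)$. Each $T_j$ is affine in $\beta_0$, so a confidence set with coverage exactly $1-\alpha$ is found from at most $M-1$ crossing points.

In Example~\ref{ex:constant}, the procedure makes any two-sample statistic of the residuals into an exact test of a constant effect. In Example~\ref{ex:peer}, the hypothesis $\rho=\rho_0$ states that $(I-\rho_0A)Y(z)=\varepsilon+\tau z+\gamma Az$. Applying the procedure to these transformed outcomes gives an exact confidence set for $\rho$, however weakly $\rho$ is identified.

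\subsection{Power}

Take $T(z,r)=\ip{w(z)}{r}$. Our benchmark is an oracle who knows $\theta$, in the parametrization \eqref{eq:normal}, and applies Fisher's test with the same statistic to $Y^*=\Yobs-D(\Zobs)\theta$. Let $\pval^*$ be its p-value, computed from the full design with the same $U$.

Consider a sequence of experiments in which everything, including $p$, may vary with $N$. For independent draws $Z_1,\dots,Z_M$, let
\[
\mathbf G=[G(Z_1),\dots,G(Z_M)],\qquad \eta_M=\|\mathbf G^\top\mathbf G-I\|.
\]
Since $E(\mathbf G^\top\mathbf G)=I$, the condition that $\eta_2\to0$ in probability is a law of large numbers for the cross-products of the regressors. It is our only condition on the design.

\begin{theorem}\label{th:power}
Assume \eqref{eq:model} and \eqref{eq:normal}, and that $\eta_2\to0$ in probability. Then there is a sequence $M\to\infty$ with $M^{1/2}\eta_M\to0$ in probability. For any such sequence, and any sequence of values of $\theta$, the following hold.
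\begin{enumerate}
\item[(a)] Let $\beta$ be bounded. Suppose either that $y$ is fixed and $E\|D(Z)^\top y\|^2$ is bounded, or that $y$ is independent of the assignments and $\|E(yy^\top)\|$ is bounded. Suppose also that the oracle statistic has no limiting ties:
\[
\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\pr\{|\ip{w(Z_2)-w(Z_1)}{Y^*}|\le\epsilon\}=0.
\]
Then $\pval-\pval^*\to0$ in probability.
\item[(b)] Let $y\sim\mathcal N(0,I)$ independently of the assignments, and let $\beta\to b>0$. Then the power of the procedure tends to $\Phi(b-c_\alpha)$. No sequence of valid tests has larger limiting power, even if $\theta$ is known.
\end{enumerate}
\end{theorem}

The Gaussian model serves only to evaluate power, and the procedure does not use the value of its variance. Under the conditions of part (a) the auxiliary randomization also washes out: two analysts with different draws report p-values whose difference tends to zero in probability.

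\begin{proposition}\label{prop:lln}
Under \eqref{eq:normal}, $\eta_2\to0$ in probability in each of the following cases.
\begin{enumerate}
\item[(a)] The assignment has independent components, for example one for each unit or household. Each row of $G$ depends on a set of components that meets the sets of at most $\Delta$ other rows, and always has squared norm at most $\ell$. Finally, $(\Delta+1)^2\ell\log(p+2)\to0$.
\item[(b)] Treatments are independent Bernoulli variables with fixed mean $e\in(0,1)$, $p$ is fixed, the columns of $G(z)$ are $A_l(z-e1)$, and $\max_l\|A_l\|\to0$.
\end{enumerate}
\end{proposition}

When $\Delta$ is bounded and $\ell=O(p/N)$, case (a) allows $p=o(N/\log N)$. Case (b) covers a test for the effect of the number of treated neighbors, with an unknown constant direct effect, on any $d$-regular network with $1\le d=o(N)$. Indeed, the normalized adjacency matrix has norm $[d/\{Ne(1-e)\}]^{1/2}$.

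\subsection{Unknown monotone transformations}

The same mechanism can remove an infinite-dimensional parameter. Let $h_i(z)$ be an exposure mapping with a bounded number of levels, and suppose that
\begin{equation}\label{eq:monotone}
Y_i(z)=g_{h_i(z)}\{y_i+\beta w_i(z)\},
\end{equation}
where each level $a$ has its own unknown strictly increasing function $g_a$. With $h_i(z)=z_i$, the null $\beta=0$ allows any rank-preserving direct effect and excludes spillovers.

Draw $Z_2,\dots,Z_M$ as before, and group the units into cells according to $\{h_i(Z_1),\dots,h_i(Z_M)\}$. Rank the outcomes within cells, breaking ties by unit index. If unit $i$ has rank $r$ in a cell of size $n$, let $R_i$ be the expected $r$th order statistic of $n$ standard normal variables. Carry out step 3 with $T_j=\ip{w(Z_j)}{R}$. Let $P_M$ be the projection on the vectors that are constant within cells.

\begin{theorem}\label{th:rank}
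Under \eqref{eq:monotone}, this test of $\beta=0$ is exact for every design. Suppose further that $y\sim\mathcal N(0,I)$ independently of the assignments, that $\beta\to b>0$, and that, in probability,
\[
\|w(Z_1)\|\to1,\quad\ip{w(Z_1)}{w(Z_2)}\to0,\quad\max_i|w_i(Z_1)|\to0,\quad\|P_Mw(Z_1)\|\to0
\]
for each fixed $M$. If $M\to\infty$ slowly enough, the power tends to $\Phi(b-c_\alpha)$. No sequence of valid tests has larger limiting power, even if the functions $g_a$ are known.
\end{theorem}

For example, take independent Bernoulli treatments with fixed mean, $h_i(z)=z_i$, and a regular network of fixed positive degree. Let $w$ be the centered and normalized number of treated neighbors. The first three conditions follow from Proposition~\ref{prop:lln}(b) and $|w_i|=O(N^{-1/2})$. Every cell has size of order $N$ with probability tending to one, and the sum of $w_i(Z_1)$ over a cell has mean zero and bounded variance. Hence $\|P_Mw(Z_1)\|^2=O_p(1/N)$.

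\section{The Limits of Conditioning}

\subsection{Experiments with many effect modifiers}

We now ask how many nuisance parameters any conditioning mechanism can remove. A limit is present even without interference. Let $z\in\{0,1\}^N$ and $s_i=2z_i-1$, and consider
\begin{equation}\label{eq:modifier}
Y_i(z)=y_i+s_i(X_i^\top\theta+\beta x_i),
\end{equation}
where $X$ is a known $N\times p$ matrix, $1\le p<N$, and $x$ is a known vector. The null $\beta=0$ says that the vector of individual effects lies in the column space of $X$. As $p$ grows, it moves from Fisher's hypothesis toward a single linear restriction on the effects, as in Neyman's.

Let $x_\perp$ be the residual of $x$ on $X$, and put
\[
b=\beta\|x_\perp\|>0,\qquad k=\lfloor N/(p+1)\rfloor.
\]
The leverages are the diagonal entries of the projection on the columns of $(X,x)$. We call $(X,x)$ \emph{generic} if it lies outside a set of Lebesgue measure zero, which is specified in the proof and does not depend on the design or the test.

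\begin{theorem}\label{th:limit}
Let $(X,x)$ be generic. For every design and every conditional randomization test of $\beta=0$ in \eqref{eq:modifier}:
\begin{enumerate}
\item[(a)] if $y\sim\mathcal N(0,I)$, the power is at most that of the one-sided level-$\alpha$ $t$-test with $k$ degrees of freedom and noncentrality $b$;
\item[(b)] against any potential outcomes without interference, the power is at most $\alpha2^{\lfloor(N-1)/p\rfloor}$.
\end{enumerate}
Conversely, if treatments are independent fair coins:
\begin{enumerate}
\item[(c)] some conditional randomization test has power tending to $\min(1,\alpha2^k)$ as $\beta\to\infty$, for every fixed $y$;
\item[(d)] along any sequence in which the largest leverage tends to zero, with $y\sim\mathcal N(0,I)$ and $b$ fixed, there are conditional randomization tests whose power tends to $\Phi(b-c_\alpha)$.
\end{enumerate}
\end{theorem}

Part (a) says that each degree of freedom of a conditional test costs $p+1$ units. For $\alpha<1/2$, the $t$-test is strictly less powerful than the normal test. So for fair coins and generic modifiers with leverages $O(p/N)$, conditioning attains the power $\Phi(b-c_\alpha)$ if and only if $p/N\to0$.

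Parts (b) and (c) agree for large $N$ whenever $N/p$ tends to a finite limit that is not an integer. At $\alpha=0.05$, large effects can be detected with probability tending to one if $N\ge5(p+1)$. If $N\le5p$, no design and no mechanism gives power above $0.8$.

\subsection{Comparison with existing methods}\label{sec:compare}

\citet{bowers} obtain joint confidence regions for the parameters of an interference model by testing sharp hypotheses. Projecting such a region, or maximizing a p-value as in \citet{ding}, gives valid but generally conservative inference on one parameter. The permutation test for constant effects of \citet{chung} has an asymptotic guarantee. The adjustment of \citet{rosenbaum} removes fixed covariates, whereas our nuisance regressors change with the assignment. We know of no earlier test for \eqref{eq:model} that is exact under every design and attains oracle power.

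Tests based on focal units, including the recent ones of \citet{liu}, and the pairwise tests of \citet{zhong} allow nuisance effects that differ arbitrarily between units. They therefore test a weaker hypothesis than ours, and are preferable when no model for these effects is credible. Conditioning on a sampled set of assignments goes back to \citet{dwass}, and \citet{puelz} use it under interference to reduce computation.

The closest constructions are in linear regression. \citet{lei}, \citet{pouliot}, \citet{guan} and \citet{wen} eliminate permuted copies of the nuisance regressors, and assume exchangeable errors. \citet{hartigan} and \citet{halkiewicz} obtain exact inference from sign symmetry. For fair coins, multiplying \eqref{eq:modifier} by $s_i$ gives a regression with symmetric errors, and the block test in parts (c) and (d) of Theorem~\ref{th:limit} is of their type. \citet{moses} removes unknown locations by forming random subgroups. The proof of Theorem~\ref{th:rank} uses the classical approximation of rank statistics \citep{hajek}.

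Among converse results, \citet{lehmann} characterize similar tests of permutation-invariant hypotheses, and \citet{dutz} study which hypotheses about sampled data admit a group of invariances. \citet{gao} show that no specification test of an exposure model has power uniformly over a larger exposure model. Theorem~\ref{th:converse} instead decides, one effect at a time, what exact tests can detect. To our knowledge it is new, as are the bounds over all mechanisms in Theorem~\ref{th:limit}.

\section{Discussion}

Our results have three limitations. First, exactness relies on the model for the nuisance effects holding for every unit, and we make no claim about average effects when it fails. Second, the oracle comparisons are asymptotic and do not identify the best $M$ for a given experiment. A larger $M$ refines the p-value but shrinks the focal subspace. Both consequences can be simulated from the design before outcomes are seen. Third, the negative results concern exact tests in Theorem~\ref{th:converse} and conditional randomization tests in Theorem~\ref{th:limit}. Other valid tests may escape them. We do not know whether an exact test of another kind can attain oracle power when $p$ is proportional to $N$.

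\appendix
\section{Proofs of theorems and statements}

\subsection{Proof of Proposition~\ref{prop:focal}}

Under $H_L$ we have $Y(z)-Y(z')\in V_\C$ for $z,z'\in\Zset_\C$, which proves sufficiency. For necessity, fix $z'\in\Zset_\C$. Because $y$ is arbitrary, \eqref{eq:imputable} gives $T(z'\mid u+v,\C)=T(z'\mid u,\C)$ for all $u\in\R^N$, $z\in\Zset_\C$ and $v\in V_{zz'}$. So the statistic is invariant under $\sum_{z\in\Zset_\C}V_{zz'}$. This sum equals $V_\C$, because
\begin{equation}\label{eq:triangle}
V_{z_1z_2}\subseteq V_{z_1z'}+V_{z_2z'}.
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{th:converse}}

Clearly (c) implies (a). Assume (b). Let $\C=\{z,z'\}$ if $\Zobs$ is in this pair, and $\C=\{\Zobs\}$ otherwise. On the pair use $T(\tilde z\mid u,\C)=-\|P\{u-\nu(\tilde z)\}\|$, where $P$ projects on $V_{zz'}^\perp$. On singletons use a constant. The statistic is imputable by Proposition~\ref{prop:focal}. If $2\|Py\|<\|P\{\nu(z)-\nu(z')\}\|$, the observed member of the pair has the strictly larger statistic. The test then rejects with probability $\min\{1,\alpha/\pr(\Zobs\mid\C)\}>\alpha$. On singletons it rejects with probability $\alpha$. This proves (c).

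Now assume that (b) fails, and let $\phi$ be exact. The bounded functions $f_z=\pr(z)\{\phi(z,\cdot)-\alpha\}$ satisfy
\begin{equation}\label{eq:system}
\sum_zf_z\{y+\mu_\theta(z)\}=0\qquad(y\in\R^N,\ \theta\in\Theta).
\end{equation}
We must show that $F(y)=\sum_zf_z\{y+\nu(z)\}$ vanishes almost everywhere. Convolution with a Gaussian density preserves \eqref{eq:system}, so it is enough to show that $F\equiv0$ for bounded Lipschitz solutions. The use of difference operators below is in the spirit of the Darmois--Skitovich theorem \citep{kagan}.

\medskip\noindent\emph{Step 1: independent exponentials.}
Let $q_1,\dots,q_r$ be rational functions on $\Theta$ whose pairwise differences are nonconstant. We claim that the functions $\exp(\mathrm iq_c)$ are linearly independent. Restrict to a line segment on which all the differences remain nonconstant. If the claim fails, there is a shortest linear relation with nonzero rational coefficients. Dividing by its first term gives
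\[
1+\sum_ca_c\exp(\mathrm ik_c)=0,
\]
where the sum is nonempty, each $a_c$ is rational and nonzero, and each $k_c$ is rational and nonconstant. The derivative of this identity is a shorter relation, so its coefficients vanish: $a_c'/a_c=-\mathrm ik_c'$. The derivative of a rational function has zero residues. Hence $a_c$ has no complex zeros or poles, and is constant. Then $k_c'=0$, a contradiction.

\medskip\noindent\emph{Step 2: an induction.}
We prove the following statement for subspaces $V\subseteq\R^N$, by downward induction on $\dim V$: if the $f_z$ are bounded, Lipschitz, invariant under translation by $V$, and solve \eqref{eq:system}, then $F\equiv0$. The case $V=\{0\}$ is the one we need.

Call $z$ and $z'$ equivalent if $V_{zz'}\subseteq V$. This is an equivalence relation by \eqref{eq:triangle}. For each class $c$, choose a representative $z_c$ and let $F_c=\sum_{z\in c}f_z$. Within a class, $\mu_\theta(z)$ is constant modulo $V$. So is $\nu(z)$, because (b) fails. Therefore
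\begin{equation}\label{eq:classes}
\sum_cF_c\{y+\mu_\theta(z_c)\}=0,\qquad F(y)=\sum_cF_c\{y+\nu(z_c)\}.
\end{equation}
If there is only one class, as when $V=\R^N$, then $F\equiv0$. Otherwise, regard all functions as functions on $V^\perp$. By convolving with an approximate identity of Schwartz functions whose Fourier transforms have compact support, we may assume that the distributions $\widehat f_z$ have compact support.

\medskip\noindent\emph{Step 3: the support of $\widehat F$.}
Let $S$ be the set of $\xi\in V^\perp$ that are orthogonal to $V_{z_cz_d}$ for some $c\ne d$. Fix $\xi_0\in V^\perp\setminus S$. For $c\ne d$, the function $\theta\mapsto\ip{\xi_0}{\mu_\theta(z_c)-\mu_\theta(z_d)}$ vanishes at $\theta_0$ but not identically, so it is nonconstant. By Step 1 there are points $\theta_l$, as many as there are classes, such that the matrix with entries $\exp\{\mathrm i\ip{\xi}{\mu_{\theta_l}(z_c)}\}$ is invertible at $\xi_0$. It then has a smooth inverse near $\xi_0$.

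The Fourier transform of the first identity in \eqref{eq:classes} says that this matrix annihilates the vector $(\widehat F_c)_c$. Hence every $\widehat F_c$ vanishes near $\xi_0$. It follows that $\widehat F$ is supported in $S$.

Let $n$ be the order of $\widehat F$. A compactly supported distribution of order $n$ annihilates every smooth function whose derivatives up to order $n$ vanish on its support \citep[Theorem 2.3.3]{hormander}. Let $W_1,\dots,W_J$ be a list in which each space $V_{z_cz_d}$ with $c\ne d$ appears $n+1$ times. For any $v_j\in W_j$, the product $\prod_j[\exp\{\mathrm i\ip{\xi}{v_j}\}-1]$ and its derivatives up to order $n$ vanish on $S$. Writing $\Delta_vf=f(\cdot+v)-f$, we conclude that
\begin{equation}\label{eq:difference}
\Delta_{v_1}\cdots\Delta_{v_J}F\equiv0\qquad(v_1\in W_1,\dots,v_J\in W_J).
\end{equation}

\medskip\noindent\emph{Step 4: averaging.}
Each $W_j$ is an abelian group, so it has a translation-invariant mean. Let $\mathcal M_jf(y)$ be the mean of $f(y+v)$ over $v\in W_j$. The operator $\mathcal M_j$ is linear and commutes with translations. Hence the functions $\mathcal M_jf_z$ solve \eqref{eq:system}. They are bounded, Lipschitz, and invariant under $V+W_j$, which is strictly larger than $V$. By the induction hypothesis, $\mathcal M_jF\equiv0$ for every $j$.

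Taking the mean of \eqref{eq:difference} over $v_1$ gives $\Delta_{v_2}\cdots\Delta_{v_J}(\mathcal M_1F-F)\equiv0$. So the first factor can be deleted from \eqref{eq:difference}. Deleting the others in turn gives $F\equiv0$. \qed

\subsection{Proof of Proposition~\ref{prop:procedure}}

Let $\Pi$ project on the columns of $\mathbf D=[D(Z_1),\dots,D(Z_M)]$. If $\beta=0$, then $R=(I-\Pi)y$, which is a symmetric function of $Z_1,\dots,Z_M$. These are independent and identically distributed, so $T_1,\dots,T_M$ are exchangeable. Given their multiset of values, $T_1$ is a uniform draw from it, and $\pval$ is the randomized upper tail probability of that draw. Hence $\pval$ is uniform. \qed

\subsection{Proof of Theorem~\ref{th:power}}

Each block of $\mathbf G^\top\mathbf G-I$ has norm at most a copy of $\eta_2$. So $\eta_M\to0$ in probability for every fixed $M$, and a diagonal argument gives the required sequence.

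\medskip\noindent\emph{Part (a).}
Write $w_j=w(Z_j)$ and $T_j^*=\ip{w_j}{Y^*}$, where $Y^*=y+\beta w_1$. Since $R=(I-\Pi)Y^*$,
\[
T_j^*-T_j=\ip{\Pi w_j}{y}+\beta\ip{\Pi w_j}{\Pi w_1}.
\]
On the event $\eta_M\le1/2$, we have $\mathbf D^\top\mathbf D\succeq I/2$. Also $\|\mathbf D^\top w_j\|\le\eta_M$, because this vector is a submatrix of $\mathbf G^\top\mathbf G-I$. Thus $\|\Pi w_j\|^2\le2\eta_M^2$, which controls the second term.

If $y$ is random, the conditional second moment of the first term is at most $2\eta_M^2\|E(yy^\top)\|$. If $y$ is fixed, then
\[
|\ip{\Pi w_j}{y}|=|w_j^\top\mathbf D(\mathbf D^\top\mathbf D)^{-1}\mathbf D^\top y|\le2\eta_M\|\mathbf D^\top y\|,
\]
and $E\|\mathbf D^\top y\|^2=O(M)$. In both cases $T_j-T_j^*\to0$ in probability for $j=1,2$.

Let $\pval^\circ$ be the p-value of step 3 computed from the $T_j^*$. By symmetry among the indices $2,\dots,M$, for every $\epsilon>0$,
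\[
E|\pval-\pval^\circ|\le\pr(|T_2^*-T_1^*|\le\epsilon)+\pr(|T_1-T_1^*|+|T_2-T_2^*|\ge\epsilon).
\]
So the left side tends to zero. Given $(y,Z_1,U)$, the statistics $T_2^*,\dots,T_M^*$ are independent draws from the oracle's randomization distribution. Chebyshev's inequality gives $\pval^\circ-\pval^*\to0$ in probability.

\medskip\noindent\emph{Part (b).}
Given the assignments, $(T_1^*,T_2^*,T_3^*)$ is Gaussian. Its covariance is the Gram matrix of $w_1,w_2,w_3$, and its mean is $\beta$ times the first column of that matrix. It therefore converges in law to $\mathcal N\{(b,0,0),I_3\}$. In particular, part (a) applies.

Let $K(t)=\pr(T_2^*\le t\mid y,Z_1)$. Then $EK(t)\to\Phi(t)$, and $EK(t)^2=\pr(T_2^*\le t,T_3^*\le t)\to\Phi(t)^2$. So $K(t)\to\Phi(t)$ in probability, and by monotonicity the convergence is uniform in $t$. Hence $\pval=1-\Phi(T_1^*)+o_p(1)$, which gives the stated power.

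For the upper bound, a valid test has level $\alpha$ when $\beta=0$ and $y\sim\mathcal N(0,I)$, at the true $\theta$. Write $E_0$ for expectation under this law. The likelihood ratio of the alternative is
\begin{equation}\label{eq:lr}
\Lambda=\exp\{\beta\ip{w_1}{Y^*}-\beta^2\|w_1\|^2/2\}.
\end{equation}
For any $\lambda>0$, the power is at most $\lambda\alpha+E_0(\Lambda-\lambda)_+=\lambda\alpha+1-E_0\min(\Lambda,\lambda)$. Under this null law, $\log\Lambda$ converges to $\mathcal N(-b^2/2,b^2)$. With $\lambda=\exp(bc_\alpha-b^2/2)$, the bound tends to $\Phi(b-c_\alpha)$. \qed

\subsection{Proof of Proposition~\ref{prop:lln}}

For (a), let $v_i^\top$ be the $i$th row of $[G(Z_1),G(Z_2)]$ and let $Q_i=v_iv_i^\top-E(v_iv_i^\top)$. Then $\eta_2=\|\sum_iQ_i\|$. Partition the units into $\Delta+1$ groups such that, within a group, the rows depend on disjoint sets of components. In each group the $Q_i$ are independent, with $\|Q_i\|\le2\ell$ and $\sum_iE(Q_i^2)\preceq2\ell I$.

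The matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp} applies to independent centered symmetric $d\times d$ matrices with norms at most $B$ and with $\|\sum_iE(Q_i^2)\|\le\sigma^2$. It bounds the expected norm of their sum by $\{2\sigma^2\log(2d)\}^{1/2}+B\log(2d)/3$. With $\lambda=\ell\log(4p+4)$, it gives $E\eta_2\le(\Delta+1)(2\lambda^{1/2}+\lambda)\to0$.

For (b), let $\zeta_j=Z_j-e1$. The entries of $\mathbf G^\top\mathbf G$ are $\zeta_j^\top A_l^\top A_m\zeta_{j'}$, and there is a fixed number of them. Each has variance at most a constant times
\[
\|A_l^\top A_m\|_F^2\le\|A_l\|^2\|A_m\|_F^2=\|A_l\|^2/\{e(1-e)\},
\]
where $\|\cdot\|_F$ is the Frobenius norm. This tends to zero. \qed

\subsection{Proof of Theorem~\ref{th:rank}}

Let $u=y+\beta w(Z_1)$. All units in a cell have the same exposure under $Z_1$, so the within-cell ranks of $\Yobs$ are those of $u$. If $\beta=0$, then $u=y$, and $R$ is a symmetric function of $Z_1,\dots,Z_M$. Exactness follows as in Proposition~\ref{prop:procedure}.

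For the power, fix $M$ and first take $\beta=0$ and $y\sim\mathcal N(0,I)$. Given the assignments, $R$ is the conditional mean of $u$ given its within-cell ranks, and different cells are independent. In a cell of size $n\ge2$, $R$ is a uniform permutation of scores $a_{n1},\dots,a_{nn}$ that sum to zero. So $u-R$ has covariance
\[
I-\rho_n(I-n^{-1}11^\top),\qquad\rho_n=\frac1{n-1}\sum_ra_{nr}^2\in[0,1],
\]
on that cell. Moreover $\rho_n\to1$, since $n^{-1}\sum_ra_{nr}^2\to1$ \citep{hoeffding}.

Let $K_M$ be a bound on the number of cells that does not depend on $N$. Separating the cells of size at most $t$ from the others gives
\[
E\{\ip{w_j}{u-R}^2\mid Z_1,\dots,Z_M\}\le\|P_Mw_j\|^2+K_Mt\max_iw_i(Z_j)^2+\|w_j\|^2\sup_{n>t}(1-\rho_n).
\]
By symmetry, the assumptions on $w_1$ hold for every $w_j$. Letting $N\to\infty$ and then $t\to\infty$, we obtain $T_j-\ip{w_j}{u}\to0$ in probability.

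Now let $\beta\to b$. The law of $(Z_1,\dots,Z_M,u)$ has likelihood ratio \eqref{eq:lr}, with $u$ in place of $Y^*$. It is contiguous to the null law by Le Cam's first lemma, so the same approximation holds. Hence $(T_1,\dots,T_M)$ converges in law to $\mathcal N\{(b,0,\dots,0),I_M\}$. By the law of large numbers, the rejection probability under this limit tends to $\Phi(b-c_\alpha)$ as $M\to\infty$. A diagonal argument gives the stated power. When the $g_a$ are known the data are equivalent to $(Z_1,u)$, so the upper bound in Theorem~\ref{th:power}(b) applies with the same proof. \qed

\subsection{Proof of Theorem~\ref{th:limit}}

\noindent\emph{Genericity.}
Write $\circ$ for the coordinatewise product. Given $\C$, let $\mathcal A$ be the span of the differences $s-s'$ between the sign vectors of assignments in $\Zset_\C$. For a matrix $B$, let $\mathcal A\circ B$ be the span of the products of elements of $\mathcal A$ with columns of $B$. Then $V_\C=\mathcal A\circ X$.

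Let $f(q)$ be the maximum of $\dim(\mathcal A\circ B)$ over $N\times q$ matrices $B$. The maximum is attained outside the zero set of a nonzero polynomial, and only finitely many spaces $\mathcal A$ can occur. So almost every $(X,x)$ has the following two properties, which we take as the definition of generic: every choice of $q$ of its columns attains $f(q)$, for every $q$ and $\mathcal A$; and every $p+1$ of its rows are linearly independent.

Let $P$ project on $V_\C^\perp$. By Proposition~\ref{prop:focal}, given $\C$ the test rejects with some probability $\phi(\Zobs,P\Yobs)$, where
\begin{equation}\label{eq:level}
\sum_z\pr(z\mid\C)\phi(z,r)=\alpha\qquad(r\in V_\C^\perp).
\end{equation}
It is enough to prove (a) and (b) conditionally on $\C$.

\medskip\noindent\emph{Part (a).}
The dimension of a sum of subspaces is a submodular function of the set of summands. By genericity, this gives $f(q+1)+f(q-1)\le2f(q)$ for $1\le q\le p$. Since $f(0)=0$,
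\[
f(p+1)-f(p)\le\frac{f(p+1)}{p+1}\le\frac N{p+1}.
\]
Put $m(z)=\beta P(s\circ x_\perp)$, so that $\|m(z)\|\le b$. Over $z\in\Zset_\C$, the vector $PY(z)$ equals $Py+m(z)$ plus a nonrandom vector that does not depend on $z$. The differences $m(z)-m(z')$ span the space $H=P(\mathcal A\circ x)$, whose dimension is $f(p+1)-f(p)\le k$.

The component of $PY(z)$ orthogonal to $H$ is independent of the component in $H$, and its law does not depend on $z$. Integrate it out of $\phi$, and translate the component in $H$ by the constant vector. This gives a test with the same power that still satisfies \eqref{eq:level}. It is based on a Gaussian vector in $H$ with identity covariance, whose mean has norm at most $b$.

Append independent Gaussian coordinates, which the test ignores, to obtain a vector in $\R^{k+1}$. At least one coordinate is appended, so we can choose their means so that the full mean $\tilde m(z)$ has norm exactly $b$ for every $z$. Let $e_1$ be the first coordinate vector, choose orthogonal matrices with $O_z(be_1)=\tilde m(z)$, and set
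\[
\psi(v)=\sum_z\pr(z\mid\C)\phi(z,O_zv).
\]
The conditional power is $E\psi(v)$ for $v\sim\mathcal N(be_1,I_{k+1})$. By \eqref{eq:level}, $\psi$ has average $\alpha$ on every sphere centered at the origin. Given $\|v\|$, the density of $v$ with respect to the uniform law on the sphere is increasing in $v_1$. By the Neyman--Pearson lemma, the power is largest when $\psi$ rejects for $v_1/\|v\|$ above its upper $\alpha$ quantile under the uniform law. This is the one-sided $t$-test with $k$ degrees of freedom.

\medskip\noindent\emph{Part (b).}
For a set $S$ of units, let $r(S)$ be the dimension of the restriction of $\mathcal A$ to the coordinates in $S$. This is the rank function of a matroid. The matroid union theorem \citep[Chapter 42]{schrijver} says that the largest size of a union of $p$ disjoint sets $I_l$ with $r(I_l)=|I_l|$ is
\[
n_0=\min_S\{N-|S|+p\,r(S)\}.
\]
If the columns of $B$ are the indicators of such sets, then $\mathcal A\circ B$ contains every vector supported on their union. Hence $\dim V_\C=f(p)\ge n_0$.

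Let $S$ be a minimizer of smallest size. The space $V_\C$ is contained in the direct sum of its restriction to $S$ and the space of all vectors supported outside $S$. That sum has dimension at most $p\,r(S)+N-|S|=n_0$, so the two spaces are equal. Therefore $PY(z)$ depends only on the outcomes of the units in $S$.

If $S$ is nonempty, it does strictly better than the empty set, so $p\,r(S)<|S|\le N$. In either case $r(S)\le\lfloor(N-1)/p\rfloor$. The restrictions to $S$ of the sign vectors in $\Zset_\C$ lie in an affine space of dimension $r(S)$. A point of that space is determined by $r(S)$ suitable coordinates, so there are at most $2^{r(S)}$ such restrictions.

Without interference, $PY(z)$ therefore takes at most $2^{r(S)}$ values over $\Zset_\C$. By \eqref{eq:level}, each value contributes at most $\alpha$ to the power.

\medskip\noindent\emph{Part (c).}
Partition the units into $k$ blocks $B$ of size at least $p+1$. Let $\C$ record each subvector $s_B$ up to sign. Given $\C$, the $k$ signs are independent and uniform. Let $w_B$ be the residual of $x_B$ on $X_B$, which is nonzero by genericity, and use
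\[
T(z\mid u,\C)=\sum_B\ip{s_B\circ w_B}{u_B}.
\]
The space $V_\C$ is spanned by the vectors $s_B\circ X_B\theta$, each supported on one block. These are orthogonal to $s_B\circ w_B$, so $T$ is imputable. The test compares $\sum_B\xi_B$ with its values under independent sign changes of
\[
\xi_B=\ip{s_B\circ w_B}{y_B}+\beta\|w_B\|^2.
\]
For large $\beta$, every $\xi_B$ is positive under every assignment. Then $\pval=U2^{-k}$, which proves (c).

\medskip\noindent\emph{Part (d).}
We may take the columns of $(X,x)$ to be orthonormal, so that $\beta=b$. Its rows $u_i^\top$ then satisfy $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\ell$, where $\ell\to0$ is the largest leverage. For any integer $J$, Corollary 1.5 of \citet{mss} gives a partition of such vectors into $J$ blocks with
\[
H_B=\sum_{i\in B}u_iu_i^\top\preceq(J^{-1/2}+\ell^{1/2})^2I.
\]
Because the $H_B$ sum to $I$, for fixed $J$ each of them is within $o(1)$ of $I/J$ in operator norm. The Schur complement $\|w_B\|^2$ lies between the extreme eigenvalues of $H_B$, so it tends to $1/J$.

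Use the test of part (c) with these blocks. The variables $J^{1/2}\xi_B$ are independent and converge in law to $\mathcal N(bJ^{-1/2},1)$. So the power converges to that of Fisher's test on $J$ units with fair coins, $w(z)=J^{-1/2}s$, Gaussian baselines and $\beta=b$. By the calculation of the oracle p-value in the proof of Theorem~\ref{th:power}(b), this tends to $\Phi(b-c_\alpha)$ as $J\to\infty$. Letting $J$ grow slowly with $N$ completes the proof. \qed

\end{document}
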